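# Product Ranking under the Multinomial Logit Model with Exact Exposure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who ranks products for customers that browse to a random depth and then choose according to the multinomial logit model. The seller may randomize over rankings and personalize them across any number of customer segments. The expected exposures of the products must satisfy an arbitrary linear system, which can combine covering, packing and parity constraints. We give an algorithm that satisfies every constraint exactly and earns a $1-\epsilon$ fraction of the optimal revenue, for any browsing distribution. For fixed $\epsilon$, its running time is polynomial in the input size and in the ratios between the largest and smallest positive prices and preference weights. It is therefore a polynomial-time approximation scheme when these ratios are polynomially bounded. The result also holds for mixtures of a fixed number of logit models. Unless $P=NP$, no fully polynomial scheme exists, even with polynomially bounded ratios, one segment and one constraint. Our main tool is a method for rounding a fractional ranking that approximately preserves the attributes of its prefixes and loses nothing in a given linear function of exposure.

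**Key words:** Product ranking, Multinomial logit model, Covering constraints, Fairness of exposure, Approximation schemes

## 1. Introduction

Online sellers often promise a minimum amount of exposure to groups of products. El Housni, Feng and Topaloglu (2024) model these promises as covering constraints. They show that, under the multinomial logit (MNL) model, the best randomized assortment that meets the constraints in expectation is given by a linear program. They leave open the combination of covering and packing constraints. They also take a first step toward ranked displays, in a model where a product counts toward its category wherever it is placed.

In a ranked display, however, the exposure that a product receives depends on its position. The top positions are scarce, so exposure promised to one supplier is taken from another. Moving a product up also diverts demand from the other products, and it does so differently for customers who browse to different depths. This paper asks how to maximize revenue when exposure is weighted by position and can be bounded from both sides.

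If revenue were linear in the assignment of products to positions, one could optimize over doubly stochastic matrices and decompose the solution into rankings (Singh and Joachims 2018). Under the MNL model this fails, because two decompositions of one matrix can differ in revenue by an arbitrary factor (Example 1). Approximation schemes for unconstrained ranking do not suffice either. Dualizing the constraints adds a linear exposure term whose coefficients can have any sign and size, and losing even a small fraction of this term can cost more than the entire revenue.

### 1.1. Main Contributions

**Randomized Multi-Segment Problem.** Our main result is a $(1-\epsilon)$-approximation for ranking under any system of linear constraints on expected exposures, with no constraint violation (Theorem 2). The numbers of constraints and customer segments are unrestricted. We assume nothing about the browsing distribution, and the constraints need not have slack. Under the MNL model, the running time is $\Delta^{O(1/\epsilon^6)}$ times a polynomial in the input size, where $\Delta$ is at most the number of products times the price ratio times the preference weight ratio. We thus obtain a polynomial-time approximation scheme (PTAS) when these ratios are polynomially bounded. The same holds if each segment is a mixture of a fixed number of MNL models.

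**Deterministic Single-Segment Problem.** Given any linear function of exposure, we compute a list of rankings within the same time bound. For every possible ranking, some member of the list has nearly the same or higher revenue and at least the same value of the linear function (Theorem 9). Consequently, with one segment and one constraint, we can also approximate the best deterministic ranking (Corollary 11).

**Rounding without Loss of Exposure.** The main technical step concerns rankings whose cumulative attributes are prescribed at $M$ checkpoints. We meet the prescriptions approximately and match the optimal exposure objective, in time $2^{O(M)}$ times a polynomial, for fixed accuracy and a fixed number of attributes (Theorem 4). Our application needs $M=O(\log\Delta)$ checkpoints. A dynamic program that stores a count for each checkpoint would therefore take quasi-polynomial time.

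**Complexity.** Unless $P=NP$, the running time cannot be polynomial in $\Delta$, $1/\epsilon$ and the input size together (Theorem 3).

| Display | Exposure constraints | Guarantee under MNL | Reference |
|---|---|---|---|
| Assortment | Covering | Exact | El Housni et al. (2024) |
| Assortment of bounded size | Pairwise parity | Fully polynomial scheme | Chen et al. (2022) |
| Ranking | None | PTAS | Aouad and Segev (2021) |
| Ranking | Any linear system | PTAS for polynomial $\Delta$ | Theorem 2 |

*Table 1. Our result and its closest predecessors. Constraints hold in expectation.*

### 1.2. Related Literature

We build on three lines of work.

**Assortment Optimization with Exposure Constraints:** Lu et al. (2023) and Barré et al. (2023) require individual products to be shown often enough, and El Housni et al. (2024) allow overlapping categories. Chen et al. (2022) impose parity constraints on assortments of bounded size and solve the dual by the ellipsoid method. They point to ranking as a further application of their framework. Our outer algorithm in Section 5 follows this standard dual approach (see also Carr and Vempala 2002), and our contribution is the separation routine. The framing problem of El Housni et al. (2024), for which they obtain a logarithmic approximation, is deterministic and does not weight exposure by position. We do not claim to improve that ratio.

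**Product Ranking:** The browsing model is that of Gallego et al. (2020) and Aouad and Segev (2021). The latter give a PTAS for the unconstrained MNL problem, without any assumption on $\Delta$. Asadpour et al. (2020) treat monotone submodular objectives and obtain a bicriteria guarantee under a side constraint. MNL revenue with unequal prices is in general neither monotone nor submodular. Singh and Joachims (2018) and Celis et al. (2018) study fair ranking with linear objectives.

**Rounding and Enumeration:** We use the prefix-balancing argument of Bárány and Grinberg (1981). We also use the device of guessing many integers at once through a bound on their sum, as in Chekuri and Khanna (2005). Dependent rounding for matchings with several budgets (Chekuri et al. 2011) gives up a small fraction of the objective, which we cannot afford. We avoid this loss by using the product form of the exposure objective.

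## 2. Ranking Optimization with Exposure Constraints

The products are $\mathcal N=\{1,\dots,n\}$. A ranking $\pi$ assigns them bijectively to $n$ positions, and $S_g(\pi)$ is the set in the first $g$ positions. A customer views exactly $g$ positions with probability $\beta_g$. If $R(S)$ is the expected revenue from a customer who views $S$, then the revenue of $\pi$ is
$$f(\pi)=\sum_{g=1}^n\beta_gR(S_g(\pi)).$$
Positions have exposure weights $B_1\ge\dots\ge B_n\ge0$, and $e_i(\pi)$ is the weight of the position of product $i$. The leading example is $B_g=\sum_{g'\ge g}\beta_{g'}$, for which $e_i(\pi)$ is the probability that $i$ is seen.

We describe the choice model by $d$ nonnegative *attributes* $a_i^1,\dots,a_i^d$ of each product, and write $a^h(S)=\sum_{i\in S}a_i^h$. We assume that $R(S)=\Phi(a^1(S),\dots,a^d(S))$, where $\Phi\ge0$ is computable exactly in polynomial time on rational inputs and satisfies
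$$\Phi(y)\le\lambda^2\Phi(x)\quad\text{whenever }\lambda\ge1\text{ and }x/\lambda\le y\le\lambda x\text{ coordinatewise}.\tag{1}$$
The MNL model with prices $r_i$ and preference weights $v_i$ has $a_i^1=v_i$, $a_i^2=r_iv_i$ and $\Phi(x)=x_2/(1+x_1)$, which satisfies (1). A mixture of MNL models also satisfies (1), with two attributes per latent class. Empty positions are modeled by dummy products whose attributes are zero.

We drop attributes that vanish identically and rescale the others so that the smallest positive value of each is one. Rescaling preserves (1). Let
$$\Delta=\max\{2,\,a^1(\mathcal N),\dots,a^d(\mathcal N)\}.$$
Under the MNL model with $n\ge2$, we have $\Delta\le n(v_{\max}/v_{\min})(r_{\max}/r_{\min})$, where the minima are over positive values.

There are $m$ observable customer segments. Segment $j$ arrives with probability $\theta_j$ and has its own browsing distribution, exposure weights and choice model, which define $f_j$ and $e^j$. We let $d$ and $\Delta$ denote the largest values over the segments. Given rational matrices $A_j\in\mathbb Q^{K\times n}$ and a vector $\ell\in\mathbb Q^K$, the seller chooses a distribution $q_j$ over rankings for each segment:
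$$
\begin{aligned}
\max_{q\ge0}\quad&\sum_j\theta_j\sum_\pi q_j(\pi)f_j(\pi)\\
\text{s.t.}\quad&\sum_j\theta_j\sum_\pi q_j(\pi)A_je^j(\pi)\ge\ell,\\
&\sum_\pi q_j(\pi)=1\quad\text{for all }j.
\end{aligned}\tag{ROE}
$$
The entries of $A_j$ may have either sign. A row that is the indicator of a category gives a covering constraint, and its negative gives a packing constraint. Placing all browsing probability on one depth, and adding dummy products, gives randomized assortment optimization with or without a cardinality limit.

**Example 1.** Consider five MNL products with prices $(1,0,0,0,0)$ and preference weights $(1,V,V,1,1)$, and let $\beta_3=1$. An equal mixture of the rankings $(1,2,3,4,5)$ and $(1,4,5,2,3)$ earns at least $1/8$. An equal mixture of $(1,2,5,4,3)$ and $(1,4,3,2,5)$ earns $1/(V+3)$. Yet the two mixtures place each product in each position with the same probability. $\square$

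**Theorem 2.** *For every $\epsilon\in(0,1)$, a deterministic algorithm either reports that (ROE) is infeasible or returns a feasible solution with at least $1-\epsilon$ times the optimal revenue. The solution has at most $K+m$ positive variables. The running time is $\Delta^{O(d^7/\epsilon^6)}n^{O(d)}$ times a polynomial in the input size.*

We prove this theorem in Sections 3 to 5.

### 2.1. Complexity of (ROE)

The problem remains hard when all of its numbers are small. The following result is proved in the Appendix.

**Theorem 3.** *Unless $P=NP$, no algorithm gives a $(1-\epsilon)$-approximation to (ROE) in time polynomial in the input size, $\Delta$ and $1/\epsilon$. This holds for one MNL segment, one constraint, and $B_g=\sum_{g'\ge g}\beta_{g'}$.*

## 3. Deterministic Ranking with Checkpoint Constraints

In this section we fix one segment and scores $c_1\ge\dots\ge c_n$ of arbitrary sign, relabeling the products if necessary. The objective is $c\cdot e(\pi)$. We rely on the exchange inequality
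$$(c_i-c_{i'})(B_g-B_{g'})\ge0\qquad\text{for }i<i',\ g<g'.\tag{2}$$
It says that an exchange which moves the lower-indexed product forward cannot reduce the objective.

We are given checkpoints $0=p_0<p_1<\dots<p_M=n$. *Block* $t$ consists of positions $p_{t-1}+1,\dots,p_t$. For each $t\ge1$ and attribute $h$, we are given an interval $[\underline\alpha_t^h,\overline\alpha_t^h]$ and a *scale* $U_t^h\ge\overline\alpha_t^h$. The scales are powers of two and are nondecreasing in $t$. A ranking is *admissible* if $a^h(S_{p_t}(\pi))\in[\underline\alpha_t^h,\overline\alpha_t^h]$ for all $t$ and $h$.

### 3.1. Approximation Algorithm

The algorithm first places the products that are large relative to their block. It then assigns the others by linear programming and rounds one block at a time. Let $1/\epsilon\ge4$ be an integer, and set
$$G=2d/\epsilon+1,\qquad w=G(2d+1),\qquad D=21G^2w=O(d^4/\epsilon^3).$$

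For positive integers $\mu=(\mu_1,\dots,\mu_M)$, let the *tolerance* $\omega_t^h(\mu)$ be the largest integer power of two that does not exceed
$$\frac\epsilon2\Bigg(\sum_{s:\,U_s^h\ge U_t^h}\frac{\mu_s}{U_s^h}\Bigg)^{-1}.$$
It is the size of an error that we can afford to make $\mu_t$ times in block $t$. Let $\tau_t^h=\omega_t^h(D,\dots,D)$. Product $i$ is *small for block $t$* if $a_i^h<\tau_t^h$ for every $h$, and *large* for it otherwise.

Given nonnegative integers $Q_1,\dots,Q_M$ with sum $Q$, let $\gamma_t^h=\omega_t^h(D+Q_1,\dots,D+Q_M)$. The *$t$-type* of product $i$ is the vector $(\lfloor a_i^h/\gamma_t^h\rfloor)_{h\le d}$. A *profile* consists of such integers with $Q\le8dDM/\epsilon$, together with a sequence of $Q_t$ types for each block $t$. We require that the coordinates of all these types sum to at most $8d(DM+Q)/\epsilon$.

The algorithm *pins* products to blocks. Once it has chosen and pinned the contents $P_1,\dots,P_{t-1}$ of the first $t-1$ blocks, it considers the following linear program, $\mathrm{LP}_t$. Maximize $\sum_{i,g}c_iB_gx_{ig}$ over doubly stochastic matrices $x$ such that:

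- A pinned product has mass only in its block.
- An unpinned product has mass only in blocks for which it is small.
- For all $s$ and $h$, the distance from $\sum_i\sum_{g\le p_s}a_i^hx_{ig}$ to $[\underline\alpha_s^h,\overline\alpha_s^h]$ is at most
$$\epsilon U_s^h+\sum_{t'\le\min\{s,\,t-1\}}\big(\epsilon a^h(P_{t'})+D\tau_{t'}^h\big).\tag{3}$$

**Algorithm 1.** Perform the following steps for every profile, and return the resulting ranking with the largest objective.

1. Go through the types in the profile in order, block by block. For each type listed for block $t$, pin to block $t$ the lowest-indexed unpinned product with that $t$-type. Discard the profile if there is no such product, or if $\mathrm{LP}_1$ is infeasible once all types have been processed.
2. For $t=1,\dots,M$, solve $\mathrm{LP}_t$, compute $P_t$ as in Lemma 8, and pin its products to block $t$.
3. Fill each block $t$ with $P_t$ in increasing order of index.

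**Theorem 4.** *Suppose that an admissible ranking exists. Algorithm 1 returns a ranking $\pi$ such that $c\cdot e(\pi)\ge c\cdot e(\pi^*)$ for every admissible $\pi^*$, and*
$$\underline\alpha_t^h-4\epsilon U_t^h\le a^h(S_{p_t}(\pi))\le\overline\alpha_t^h+4\epsilon U_t^h\qquad\text{for all }t,h.$$
*On every input, its running time is $2^{O(d^6M/\epsilon^5)}$ times a polynomial in the input size.*

The proof uses two lemmas for Step 1 and two for Step 2.

### 3.2. Placing the Large Products

**Lemma 5.** *The tolerances have the following properties.*

*(a) $\omega_t^h(\mu)$ is nondecreasing in $t$ and nonincreasing in $\mu$.*

*(b) $\sum_{s\le t}\mu_s\omega_s^h(\mu)\le\epsilon U_t^h$.*

*(c) If $P_1^*,\dots,P_M^*$ are the block contents of an admissible ranking, then $\sum_ta^h(P_t^*)/\omega_t^h(\mu)\le(8/\epsilon)\sum_t\mu_t$.*

*Proof.* We omit $h$ and $\mu$ from the notation. Part (a) follows from the definition. For each value $U$ taken by the scales, the definition also gives $\sum_{s:U_s=U}\mu_s\omega_s\le\epsilon U/2$. Distinct powers of two not exceeding $U_t$ sum to at most $2U_t$, which proves (b).

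For (c), admissibility implies that the blocks of scale $U$ have total attribute at most $U$. Each of them satisfies $1/\omega_t\le(4/\epsilon)\sum_{s:U_s\ge U}\mu_s/U_s$. Summing over the distinct scales gives
$$\sum_t\frac{a(P_t^*)}{\omega_t}\le\frac4\epsilon\sum_s\mu_s\sum_{U\le U_s}\frac U{U_s}\le\frac8\epsilon\sum_s\mu_s.\qquad\square$$

**Lemma 6.** *For every admissible $\pi^*$, some profile survives Step 1 and gives an $\mathrm{LP}_1$ with value at least $c\cdot e(\pi^*)$.*

*Proof.* Call a position a *slot* if its product in $\pi^*$ is large for its block. Let $Q_t$ be the number of slots in block $t$, and list the $t$-types of their products in order of position. The product in each slot has $a_i^h/\tau_t^h\ge1$ for some $h$, so Lemma 5(c) gives $Q\le8dDM/\epsilon$. Applying Lemma 5(c) to $\gamma$ gives the required bound on the type coordinates. Hence these data form a profile.

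By Lemma 5(a), the ratios $\gamma_s^h/\gamma_t^h$ for $s\ge t$ and $\tau_s^h/\gamma_s^h$ are positive integers. Thus the $t$-type of a product determines its $s$-type for all $s\ge t$, and its $s$-type determines whether it is small for block $s$.

We modify $\pi^*$ one slot at a time, in order, and maintain two properties. First, each processed slot holds the product that Step 1 selects for it. Second, each position in a block $s$ holds a product with the same $s$-type as in $\pi^*$. In particular, positions that are not slots always hold small products.

Let the next slot be position $g$ in block $t$, currently holding $i'$. This product is unpinned and has the required type, so Step 1 selects some $i\le i'$. Suppose that $i\ne i'$. Product $i$ is large for block $t$, and hence for all earlier blocks. It therefore occupies an unprocessed slot or a position in a later block. In either case it lies after position $g$.

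Exchange $i$ and $i'$. Both properties are preserved, and by (2) the objective does not decrease. Attribute $h$ is unchanged at checkpoints before $t$ and changes by less than $\gamma_t^h$ at the others. Over all slots, the change at checkpoint $s$ is at most $\sum_{t\le s}Q_t\gamma_t^h\le\epsilon U_s^h$, by Lemma 5(b). The final ranking is therefore feasible for $\mathrm{LP}_1$. $\square$

### 3.3. Rounding the Small Products

Suppose that product $i$ has fractional mass $y_i$ in the current block. If we round it up, it vacates mass $1-y_i$ in later blocks. If we round it down, it needs room for mass $y_i$ there. We match these needs to vacancies so that every exchange moves the lower index forward. The next lemma shows that this can be done while nearly preserving the attributes in each of $G$ groups of later blocks.

**Lemma 7.** *Let $J$ be a set of products with $y_i\in(0,1)$ for $i\in J$, where $k=\sum_{i\in J}y_i$ is an integer. For each $i\in J$, let $\rho_i$ be a probability vector on $\{1,\dots,G\}$ and let $\bar a_i\in[0,1]^d$. Define*
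$$H_l^h=\sum_{i\in J}y_i(1-y_i)\rho_i(l)\bar a_i^h.$$
*In polynomial time, we can find $Z\subseteq J$ with $|Z|=k$ and flows $\phi(i,i',l)\ge0$, supported on $i\in Z$, $i'\in J\setminus Z$ and $i<i'$, such that:*

*(a) $\sum_{i'}\phi(i,i',l)=(1-y_i)\rho_i(l)$ for all $i\in Z$ and $l$, and $\sum_{i,l}\phi(i,i',l)=y_{i'}$ for all $i'\in J\setminus Z$.*

*(b) For all $l$ and $h$, both $\sum_{i,i'}\phi(i,i',l)\bar a_i^h$ and $\sum_{i,i'}\phi(i,i',l)\bar a_{i'}^h$ are within $7Gw$ of $H_l^h$.*

*Proof.* We first recall the argument of Bárány and Grinberg (1981). Given a sequence of vectors $\xi_i\in[0,1]^w$ and numbers $y_i\in[0,1]$, one can find $z_i\in\{0,1\}$ in polynomial time such that
$$\Big\|\sum_{i\le i_0}(z_i-y_i)\xi_i\Big\|_\infty\le w\qquad\text{for every }i_0.\tag{4}$$
To do so, introduce the variables one at a time with initial value $z_i=y_i$. After introducing $i_0$, move to a vertex of the polytope given by $\sum_{i\le i_0}(z_i-y_i)\xi_i=0$ and $0\le z\le1$, keeping all integral variables fixed. At most $w$ variables remain fractional, and only these can change later. Rounding the last fractional variables arbitrarily gives (4).

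*Choice of $Z$.* Put $\Gamma=Gw$ and order $J$ by index. Let the *head* $J_1$ be the shortest prefix of $J$ that either has $k$ elements or satisfies $\sum_{J_1}(1-y_i)\ge\Gamma$. In both cases, $\sum_{J_1}(1-y_i)\le\Gamma+1$.

Apply (4) to $J\setminus J_1$, where $\xi_i$ has the $w$ coordinates
$$\rho_i(l),\qquad(1-y_i)\rho_i(l)\bar a_i^h,\qquad y_i\rho_i(l)\bar a_i^h\qquad(l\le G,\ h\le d).$$
If $|J_1|<k$, then summing over the first $G$ coordinates gives
$$\sum_{J\setminus J_1}z_i\ge\sum_{J\setminus J_1}y_i-\Gamma=k-|J_1|+\sum_{J_1}(1-y_i)-\Gamma\ge k-|J_1|.$$
We may therefore let the *middle* $J_2$ be the shortest prefix of $J\setminus J_1$ containing $k-|J_1|$ products with $z_i=1$. It is empty if $|J_1|=k$. The remaining products form the *tail* $J_3$. Set $Z=J_1\cup\{i\in J_2:z_i=1\}$.

*Construction of the flow.* Each $i\in Z$ supplies $(1-y_i)\rho_i(l)$ units of group $l$, and each $i\notin Z$ demands $y_i$ units. Since $|Z|=k$, total supply equals total demand. We use three stages.

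In the first stage, we scan the middle in order, separately for each $l$. A product $i\notin Z$ requests $y_i\rho_i(l)$ units of group $l$, and is served as far as possible from the unused group-$l$ supply of earlier middle products. Over any prefix of the middle, supply minus requests equals $\sum(z_i-y_i)\rho_i(l)$, which lies in $[-w,w]$. The total unserved amount equals the largest deficit of a prefix, so it is at most $w$. The unused supply is then at most $2w$.

In the second stage, we serve the remaining middle demand from the supply of the head, using any groups. This demand is at most $Gw=\Gamma$, and the head supplies at least $\Gamma$ whenever the middle is nonempty. In the third stage, we send all remaining supply to the tail.

Every flow goes from a lower index to a higher one, and (a) holds. The last two stages carry the supply of the head and the unused supply of the middle, which total at most $3\Gamma+1$. In particular, $\sum_{J_3}y_i\le3\Gamma+1$.

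*Proof of (b).* Fix $l$ and $h$, and let $H'$ be the part of $H_l^h$ contributed by the middle. The head contributes at most $\sum_{J_1}(1-y_i)$ and the tail at most $\sum_{J_3}y_i$. Hence $0\le H_l^h-H'\le4\Gamma+2$. By (4), both
$$\sum_{J_2}z_i(1-y_i)\rho_i(l)\bar a_i^h\qquad\text{and}\qquad\sum_{J_2}(1-z_i)y_i\rho_i(l)\bar a_i^h$$
are within $w$ of $H'$.

The first sum in (b) equals the first displayed sum plus at most $\Gamma+1$ from the head. The second sum in (b) equals the second displayed sum, minus at most $w$ for unserved requests, plus at most $3\Gamma+1$ from the last two stages. Each is therefore within $4\Gamma+2+2w\le7\Gamma$ of $H_l^h$. $\square$

**Lemma 8.** *Given an optimal solution $x$ of $\mathrm{LP}_t$, we can find in polynomial time a set $P_t$ of $p_t-p_{t-1}$ products such that $\mathrm{LP}_{t+1}$ is feasible and has value at least that of $\mathrm{LP}_t$.*

*Proof.* Let $x_i(s)$ be the mass of product $i$ in block $s$. Put $y_i=x_i(t)$ and $J=\{i:0<y_i<1\}$. The size of block $t$ is an integer, so $\sum_Jy_i$ is an integer. The products in $J$ are unpinned, and hence small for block $t$ and all later blocks. They have no mass in earlier blocks, which are filled by pinned products. If $J$ is empty, take $P_t=\{i:y_i=1\}$ and keep $x$.

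Otherwise, we group the later blocks. For $s>t$, define
$$W_s^h=\sum_{i\in J}y_ix_i(s)a_i^h,\qquad W^h=\sum_{s>t}W_s^h.$$
Give block $s$ the weight $\sum_hW_s^h/W^h$, omitting attributes with $W^h=0$. These weights sum to at most $d$. Repeatedly start a group at the first ungrouped block and extend it for as long as its weight stays at most $\epsilon$. Any two consecutive groups have total weight above $\epsilon$, so there are at most $G$ groups. We pad with empty groups to obtain exactly $G$. A group with more than one block has $\sum_sW_s^h\le\epsilon W^h$ for every $h$.

Apply Lemma 7 with $\bar a_i^h=a_i^h/\tau_t^h$, where $(1-y_i)\rho_i(l)$ is the mass of $i$ in group $l$. Then $\tau_t^hH_l^h$ is the sum of $W_s^h$ over group $l$. Set $P_t=Z\cup\{i:y_i=1\}$.

For each flow $\phi(i,i',l)$, exchange that amount of the mass of $i$ in group $l$ with the same amount of the mass of $i'$ in block $t$, splitting it over positions as needed. By Lemma 7(a), these exchanges use exactly the later mass of $Z$ and the block-$t$ mass of $J\setminus Z$. The new matrix is doubly stochastic, and block $t$ holds exactly $P_t$. Products in $J\setminus Z$ move only to blocks for which they are small. By (2), the objective does not decrease.

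It remains to check (3). Nothing changes at checkpoints before $t$. Fix $s\ge t$ and $h$, and write $\kappa=7Gw\tau_t^h$. The change at checkpoint $s$ is the sum of $a_i^h-a_{i'}^h$, weighted by amount, over exchanges whose later position lies after $p_s$.

By Lemma 7(b), each group lying entirely after $p_s$ contributes at most $2\kappa$ in absolute value. At most one group has blocks on both sides of $p_s$. Its contribution is a difference of two nonnegative terms, each at most $\tau_t^hH_l^h+\kappa\le\epsilon W^h+\kappa$. Summing the first estimate of Lemma 7(b) over all groups also gives $W^h\le a^h(Z)+G\kappa$. The absolute change is therefore at most
$$\epsilon a^h(Z)+3G\kappa\le\epsilon a^h(P_t)+D\tau_t^h.$$
This is the amount by which (3) grows from $\mathrm{LP}_t$ to $\mathrm{LP}_{t+1}$. $\square$

*Proof of Theorem 4.* Consider any profile that survives Step 1. By Lemma 8, $\mathrm{LP}_{M+1}$ is feasible and has value at least that of $\mathrm{LP}_1$. In $\mathrm{LP}_{M+1}$ all products are pinned, so by (2) the sorted ranking $\pi$ of Step 3 is optimal for it. Lemma 6 now gives the claim about the objective.

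By (3) and Lemma 5(b), $a^h(S_{p_t}(\pi))$ is within $2\epsilon U_t^h+\epsilon a^h(S_{p_t}(\pi))$ of its interval. Since $\overline\alpha_t^h\le U_t^h$ and $\epsilon\le1/4$, this implies
$$a^h(S_{p_t}(\pi))\le\frac{1+2\epsilon}{1-\epsilon}U_t^h\le2U_t^h.$$
The distance is thus at most $4\epsilon U_t^h$.

There are at most $2^{a+b}$ nonnegative integer vectors of length $a$ with sum at most $b$. Hence there are $2^{O(d^6M/\epsilon^5)}$ profiles. Each requires $M$ linear programs and roundings. The data of $\mathrm{LP}_t$ depend on earlier iterations only through the sets $P_s$, so encoding lengths remain polynomial. $\square$

## 4. Deterministic Single-Segment Ranking Optimization

We now bring revenue back into the problem, still for one segment.

**Theorem 9.** *Given $c\in\mathbb Q^n$ and $\epsilon\in(0,1)$, we can compute a list of rankings with the following property. For every ranking $\pi^*$, some $\pi$ in the list satisfies*
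$$f(\pi)\ge(1-\epsilon)f(\pi^*)\qquad\text{and}\qquad c\cdot e(\pi)\ge c\cdot e(\pi^*).$$
*The running time is $\Delta^{O(d^7/\epsilon^6)}n^{O(d)}$ times a polynomial in the input size.*

Let $\delta=1/\lceil60/\epsilon\rceil$. We round attribute totals down to the grid $\{0,1,1+\delta,(1+\delta)^2,\dots\}$, and write $u(S)$ for the rounded attribute vector of $S$. Since positive totals are at least one,
$$u^h(S)\le a^h(S)\le(1+\delta)u^h(S).$$
Let $L=O(d\log\Delta/\delta)$ be the number of grid steps from $0$ to $u(\mathcal N)$, summed over the attributes.

Along any ranking, $u(S_g)$ changes at most $L$ times. Guessing where it changes would take up to $n^L$ trials. The next lemma instead locates each change only as precisely as the nearby revenue requires. A *sketch* is a collection of at most $L+1$ disjoint intervals $I_j$ of positions, each labeled with a grid vector $u_j$.

**Lemma 10.** *We can enumerate $n^{O(d)}d^L2^{O((L+1)/\delta)}$ sketches, in polynomial time per sketch, such that for every $\pi^*$ one of them satisfies $u(S_g(\pi^*))=u_j$ for all $j$ and $g\in I_j$, and*
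$$\sum_j\Phi(u_j)\sum_{g\in I_j}\beta_g\ge\frac{1-3\delta}{(1+\delta)^2}f(\pi^*).$$

*Proof.* Extend the rounded vectors of the prefixes of $\pi^*$ to a path $0=u_0,u_1,\dots,u_L=u(\mathcal N)$ that raises one coordinate by one grid step at a time. There are at most $d^L$ such paths. Let $g_j\in\{0,\dots,n\}$ be the largest $g$ with $u(S_g(\pi^*))\le u_j$, and let $g_{-1}=0$. The positions in $(g_{j-1},g_j]$ are those with rounded vector $u_j$.

Write $b(g)=\beta_1+\dots+\beta_g$ and $\Phi_j=\Phi(u_j)$. By (1),
$$F:=\sum_{j=0}^L\Phi_j\big(b(g_j)-b(g_{j-1})\big)\ge f(\pi^*)/(1+\delta)^2.$$
If $F=0$, the empty sketch suffices. Otherwise, guess $\eta$ with
$$\frac{\delta F}{2(L+1)}<\eta\le\frac{\delta F}{L+1}.$$
Since $F$ is a sum of $n$ terms of the form $\beta_g\Phi_j$, it suffices to guess the largest term and a power of two between $1$ and $n$.

Call $j$ a *restart* if $j=0$ or the step to $u_j$ raises a coordinate from $0$ to $1$. There are at most $d+1$ restarts, and for each we guess $g_{j-1}$ exactly. For every other $j$, (1) shows that $\Phi_j$ and $\Phi_{j-1}$ are both zero, or both positive and within a factor of two.

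For each $j$ with $\Phi_j>0$, let $\sigma_j=\eta/\Phi_j$ and define recursively
$$b_j^-=\begin{cases}b(g_{j-1})&\text{if }j\text{ is a restart},\\ b_{j-1}^+&\text{otherwise},\end{cases}\qquad k_j=\left\lfloor\frac{b(g_j)-b_j^-}{\sigma_j}\right\rfloor,\qquad b_j^+=b_j^-+k_j\sigma_j.$$
Away from restarts we have $\sigma_{j-1}\le2\sigma_j$, so induction gives
$$b_j^-\le b(g_{j-1})<b_j^-+2\sigma_j,\qquad b_j^+\le b(g_j)<b_j^++\sigma_j.\tag{5}$$
It follows that $k_j\ge0$ and $\sum_jk_j\le2(L+1)+F/\eta=O((L+1)/\delta)$. We can thus guess all the $k_j$ in $2^{O((L+1)/\delta)}$ trials. The guesses determine the intervals
$$I_j=\{g:\ b(g)\ge b_j^-+2\sigma_j,\ \ b(g-1)<b_j^+\}.$$
We set $I_j=\varnothing$ when $\Phi_j=0$.

By (5), $I_j\subseteq(g_{j-1},g_j]$. Within $(g_{j-1},g_j]$, the positions that fail the first condition form an initial run with browsing probability at most $2\sigma_j$. Those that fail the second form a final run with browsing probability at most $\sigma_j$. Restricting to the intervals $I_j$ therefore removes at most $3\eta(L+1)\le3\delta F$ from $F$. $\square$

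*Proof of Theorem 9.* For each sketch, take as checkpoints the endpoints of its nonempty intervals, with their labels, and position $n$, with label $u(\mathcal N)$. Discard the sketch if the labels conflict or are not nondecreasing. There are $M\le2L+3$ checkpoints. At a checkpoint with label $u$, use the interval $[u^h,(1+\delta)u^h]$ for attribute $h$. Let its scale be the smallest power of two that is at least $\max\{1,(1+\delta)u^h\}$. Run Algorithm 1 with accuracy $\delta$, and add its output, if any, to the list. The running time follows from Theorem 4 and Lemma 10.

Fix $\pi^*$ and its sketch from Lemma 10. Then $\pi^*$ is admissible, so the output $\pi$ satisfies $c\cdot e(\pi)\ge c\cdot e(\pi^*)$. At a checkpoint with label $u$, we claim that
$$(1-10\delta)u^h\le a^h(S_{p_t}(\pi))\le(1+11\delta)u^h.$$
If $u^h>0$, the scale is at most $2(1+\delta)u^h$, and the claim follows from Theorem 4. If $u^h=0$, the total is at most $4\delta<1$, and hence is zero.

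Attribute totals are monotone along a ranking, so these bounds hold throughout each $I_j$. Since $\delta\le1/60$, we have $1-10\delta\ge1/(1+12\delta)$. By (1) and Lemma 10,
$$f(\pi)\ge\frac{1-3\delta}{(1+12\delta)^2(1+\delta)^2}f(\pi^*)\ge(1-29\delta)f(\pi^*)\ge(1-\epsilon)f(\pi^*).\qquad\square$$

Choosing the best feasible member of the list gives a guarantee without randomization.

**Corollary 11.** *If $\max\{f(\pi):c\cdot e(\pi)\ge\ell_1\}$ is feasible, a feasible ranking with at least $1-\epsilon$ times its optimal value can be found within the time bound of Theorem 9.*

## 5. Randomized Multi-Segment Ranking Optimization

We use Theorem 9 to separate the dual of (ROE). Because the exposure term is not approximated, the error affects only revenue.

*Proof of Theorem 2.* Expected exposures are linear in the probabilities of assigning products to positions. By the Birkhoff–von Neumann theorem, a linear program over one doubly stochastic matrix per segment decides feasibility. If the problem is feasible, decomposing these matrices gives a feasible solution with polynomial support. Let $\mathrm{OPT}$ be the optimal value. If $\mathrm{OPT}=0$, every feasible solution is optimal, so suppose that $\mathrm{OPT}>0$.

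The dual of (ROE) minimizes $\sum_jz_j-\ell\cdot y$ over $y\ge0$ and $z\in\mathbb R^m$, subject to
$$z_j\ge\theta_j\big(f_j(\pi)+y^\top A_je^j(\pi)\big)\qquad\text{for all }j,\pi.\tag{6}$$
Fix $\zeta>0$, and run the ellipsoid method on the system consisting of (6), $y\ge0$ and $\sum_jz_j-\ell\cdot y\le\zeta$. At a query point that satisfies the last two conditions, compute the list of Theorem 9 for each segment $j$, with $c=A_j^\top y$. If a listed ranking violates (6), return that inequality. Otherwise, stop and *accept*.

If we accept, Theorem 9 shows that
$$z_j\ge\theta_j\big((1-\epsilon)f_j(\pi)+y^\top A_je^j(\pi)\big)\qquad\text{for all }j,\pi.$$
Multiplying by an optimal solution $q_j(\pi)$ and summing gives $\sum_jz_j\ge(1-\epsilon)\mathrm{OPT}+\ell\cdot y$. Hence $\zeta\ge(1-\epsilon)\mathrm{OPT}$.

For $\zeta<(1-\epsilon)\mathrm{OPT}$, every query therefore receives a violated inequality. In this case, the ellipsoid method terminates after polynomially many queries of polynomial size, and the returned inequalities form an infeasible system (Grötschel et al. 1988, Chapter 6). Restrict (6) to the rankings that were returned. The restricted dual is feasible, since $z$ can be taken large, and its optimal value exceeds $\zeta$. By linear programming duality, (ROE) restricted to these rankings is feasible and has value greater than $\zeta$.

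A basic optimal solution of (ROE) has at most $K+m$ positive variables, and all coefficients have polynomial encoding length. Thus $2^{-N}\le\mathrm{OPT}\le2^N$ for a computable $N$ that is polynomial in the input size. Run the procedure for each $\zeta$ in a geometric grid with ratio $1-\epsilon$ that covers $[(1-\epsilon)^22^{-N},2^N]$. Some grid point lies in $[(1-\epsilon)^2\mathrm{OPT},(1-\epsilon)\mathrm{OPT})$.

Finally, restrict (ROE) to the rankings returned in all runs and those of the initial feasible solution, and compute a basic optimal solution. It satisfies every constraint, has at most $K+m$ positive variables, and earns at least $(1-\epsilon)^2\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$

## 6. Conclusion

When prices and preference weights have polynomially bounded ratios, revenue-maximizing ranking under the MNL model admits a PTAS under any linear constraints on expected exposures, and these constraints can be met exactly. The same is true for mixtures of a fixed number of MNL models. A fully polynomial scheme is impossible unless $P=NP$.

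Three questions remain. First, our running time is polynomial in $\Delta$ rather than in $\log\Delta$, and we do not know whether this is necessary. Second, the exponent is too large for direct implementation. Third, inequality (2) requires all constraints within a segment to use the same position weights. Separate quotas for different pages of a display would need another rounding argument.

## Appendix. Proof of Theorem 3

We reduce from 3-Partition. An instance consists of $3\nu$ positive integers in $(T/4,T/2)$ with sum $\nu T$, and asks whether they can be split into $\nu$ sets with sum $T$ each. Any such set is a triple. The problem is NP-complete even when $T$ is polynomial in $\nu$ (Garey and Johnson 1979).

Let $Y=\nu T+2\nu+3$ and $X=T+2\nu Y$. Create $n=Y\nu^2-1$ products, each with a size $s_i$. There are $3\nu$ products whose sizes are the given integers and $\nu^2$ products of size $Y$. The rest have size zero. Set $v_i=1+s_i$ and $r_i=s_i/(1+s_i)$. Then $n$ and $\Delta$ are polynomial in $\nu$.

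Customers browse to each depth $g_k=Yk^2-1$, for $k=1,\dots,\nu$, with probability $1/\nu$. A prefix of length $g_k$ and total size $s$ earns
$$R_k(s)=\frac{s}{Yk^2+s}.$$
Define the targets $t_k=Xk-Yk^2$, and note that $t_\nu$ is the total size of all products. We impose the single constraint that the expectation of
$$\sum_is_ie_i(\pi)=\frac1\nu\sum_ks(S_{g_k}(\pi))$$
is at most $\frac1\nu\sum_kt_k$. Let $R^*=\frac1\nu\sum_kR_k(t_k)\le1$. A direct calculation gives
$$R_k(s)=R_k(t_k)+\frac Y{X^2}(s-t_k)-\frac Y{X^2}\cdot\frac{(s-t_k)^2}{Yk^2+s}.\tag{7}$$

Suppose that a partition exists, and let $g_0=0$. Fill the positions in $(g_{k-1},g_k]$ with the $k$th triple, $2\nu-2k+1$ products of size $Y$, and products of size zero. There is enough room because each of these intervals has at least $Y-1\ge2\nu+2$ positions. This ranking uses all $\nu^2$ products of size $Y$ and meets every target. It is therefore feasible and earns $R^*$.

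Conversely, suppose that some ranking meets every target. The given integers in its first $g_k$ positions then sum to $kT$ modulo $Y$. Since $Y>\nu T$, they sum to exactly $kT$ for every $k$, so a partition exists.

Hence, if there is no partition, every ranking misses some target by at least one. Average (7) over $k$ and over any feasible distribution. The linear terms have a nonpositive total by the constraint, and $Yk^2+s\le X\nu$ always holds. The expected revenue is thus at most $R^*-Y/(\nu^2X^3)$.

A $(1-\epsilon)$-approximation with $\epsilon=Y/(2\nu^2X^3)$ distinguishes the two cases, and $1/\epsilon$ is polynomial in $\nu$. $\square$
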